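# Convergence Rates for Neural Source Recovery in Elliptic Equations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Jiao, Yang and Zhang showed that Tikhonov-regularized physics-informed neural networks recover the solution and the source of an elliptic equation at the rates $\delta$ and $\delta^{1/2}$, up to logarithms, where $\delta$ is the noise level. We give a short proof that quotes no result about neural networks. The approximating networks come from a Fourier partial sum and Carathéodory's theorem. The sampling error is controlled by Cauchy's estimate and one application of Hoeffding's inequality. The proof covers the original network classes, removes the factors $\log(1/\delta)$, and shows that one hidden layer is enough.

**AMS subject classifications:** 65N15, 65N21, 41A25

**Key words:** Inverse source problem, tanh network, convergence rate, Carathéodory's theorem.

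## 1. Introduction

Locating a pollutant or inferring a mass distribution from its gravitational field amounts to finding the right-hand side of a differential equation from observations of its solution. A model problem, on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with $d\ge1$, is

$$-\Delta u+Vu=f\quad\text{in }\Omega,\qquad \partial_\nu u=g\quad\text{on }\partial\Omega.\tag{1.1}$$

The potential $V\in L^\infty(\Omega)$ and the flux $g$ are known. An unknown pair $(u^\dagger,f^\dagger)\in H^2(\Omega)\times H^1(\Omega)$ solves (1.1), and at random points of $\Omega$ one observes

$$y^\delta=u^\dagger+\xi,\qquad z^\delta=\nabla u^\dagger+\zeta,\qquad \|\xi\|_{L^\infty},\ \|\zeta_j\|_{L^\infty}\le\delta.\tag{1.2}$$

Duan, Jiao, Yang and Zhang [4] estimate this pair with two tanh networks. Their main result, [4, Theorem 3.2 and Corollary 3.2], gives convergence rates for the population risk and for both reconstructions, with rules for the network size and the sample size.

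Besides a stability estimate, their proof has two substantial parts. The statistical part treats each term of the loss by McDiarmid's inequality, symmetrization and contraction. It then bounds the Rademacher complexities of six function classes, using quoted estimates for network derivatives. The approximation part is the theorem of Gühring and Raslan [6], which rests on local polynomials and approximate partitions of unity. The recent review [8, Section 6] also treats this problem through Rademacher complexities of derivative classes.

Fu and Wang [5] and Bi and Deng [2] have since obtained optimal Sobolev approximation rates for shallow tanh networks with polynomially bounded weights, for $d\ge2$. Their proofs use ridge representations, spherical cubature and Poisson summation. The theorem of [4], however, allows an arbitrarily small loss $\mu$ in the smoothness index, and this slack makes such constructions unnecessary. Neurons with slopes at most $N$ are almost determined by their Fourier modes up to a frequency slightly above $N$. Carathéodory's theorem matches these modes with about one neuron per mode.

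### 1.1. Contributions

1. We prove the main result of [4] for its original network classes, without the factors $\log(1/\delta)$ and with failure probability $\tau$ in place of $(13+7d)\tau$.
2. We prove the required approximation bound in two short steps. Its rate is not new, but we have not seen this argument for it.
3. We treat the whole loss at once, and obtain all bounds on network derivatives from a single Cauchy estimate. Rademacher complexities do not appear.

Several ingredients are borrowed. The stability computation is that of [4, Theorem 2.1]. Combining a parameter grid with Hoeffding's inequality is standard, and De Ryck and Mishra [3] did so for physics-informed networks. Holomorphic extension of tanh networks is used in [9]. Writing Fourier modes as mixtures of sigmoids goes back at least to Barron [1], and deconvolution by $\operatorname{sech}^2$ appears in [5]. Mhaskar [10] applied moment matching of Carathéodory–Tchakaloff type to shallow networks.

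### 1.2. Preliminaries and notations

**Definition 1.1** (Network Classes). A tanh network with $k\ge1$ hidden layers is a function $T_k\circ\tanh\circ\cdots\circ\tanh\circ\,T_0:\mathbb R^d\to\mathbb R$, where the maps $T_j$ are affine and tanh acts componentwise. Its weights are the coefficients of the $T_j$, biases included. The class $\mathcal N(L,S,R)$ consists of the networks with at most $L$ hidden layers and at most $S$ nonzero weights, all in $[-R,R]$. We take $S\ge d$ to be an integer and $R\ge1$, and write

$$Z=(SR)^L.$$

Fix $\alpha\ge1$ and $0<\mu<\alpha$, and put $\beta=\alpha-\mu$. The parameters $\varepsilon,\delta,\lambda,\tau$ lie in $(0,1)$. Norms are over $\Omega$ unless indicated otherwise. Constants $C$ may depend on $\Omega,V,g,u^\dagger,f^\dagger,\alpha,\mu,L$, but not on $\varepsilon,\delta,\lambda,\tau,S,R$ or the sample size $m$. We assume that

$$u^\dagger\in W^{1,\infty}(\Omega),\qquad g\in L^\infty(\partial\Omega).\tag{1.3}$$

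The analysis in [4, Section 3.1] requires this too, through its constants $B_{\mathcal U}$ and $\|g\|_{L^\infty(\partial\Omega)}$. Remark 3.3 treats the case where (1.3) fails.

Apart from basic facts on Sobolev spaces and Cauchy's estimate, we use three classical results.

* **Extension** [12, Chapter VI]. There is one linear extension operator that is bounded from $H^s(\Omega)$ to $H^s(\mathbb R^d)$ for every $s\ge0$. (Non-integer orders follow by interpolation.)
* **Carathéodory's theorem** [11, Section 17]. The convex hull of a compact set in $\mathbb R^q$ is compact, and each of its points is a convex combination of at most $q+1$ points of the set.
* **Hoeffding's inequality** [7]. The average of $m$ i.i.d. variables with values in $[-M,M]$ differs from its mean by more than $t$ with probability at most $2\exp(-mt^2/(2M^2))$.

Section 2 recalls the estimator and its stability. Section 3 states the convergence results, Section 4 proves them, and Section 5 concludes.

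## 2. Reconstruction Method

For $(x,x')\in\Omega\times\partial\Omega$, define the loss

$$\begin{aligned}\ell_{u,f}(x,x')={}&|\Omega|\Big[(u-y^\delta)^2+|\nabla u-z^\delta|^2+\lambda\big(f^2+|\nabla f|^2\big)+(f+\Delta u-Vu)^2\Big](x)\\&+|\partial\Omega|\,(\partial_\nu u-g)^2(x').\end{aligned}$$

Its mean under the uniform distribution on $\Omega\times\partial\Omega$ is the population risk

$$L_\lambda(u,f)=\|u-y^\delta\|_{L^2}^2+\|\nabla u-z^\delta\|_{L^2}^2+\lambda\|f\|_{H^1}^2+\|f+\Delta u-Vu\|_{L^2}^2+\|\partial_\nu u-g\|_{L^2(\partial\Omega)}^2.$$

**Theorem 2.1** (Stability Estimates). *Let $(u,f)\in H^2(\Omega)\times H^1(\Omega)$ and $E=L_\lambda^{1/2}(u,f)+\delta$. Then*

$$\|u-u^\dagger\|_{H^1}\le CE,\qquad \|f-f^\dagger\|_{L^2}^2\le CE\,\|f-f^\dagger\|_{H^1}.$$

Given $m$ independent uniform samples $(x_i,x_i')$ and network classes $\mathcal U,\mathcal F$, the estimator of [4] is any minimizer

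$$(\widehat u,\widehat f)\in\operatorname*{arg\,min}_{(u,f)\in\mathcal U\times\mathcal F}\widehat L_\lambda(u,f),\qquad \widehat L_\lambda(u,f)=\frac1m\sum_{i=1}^m\ell_{u,f}(x_i,x_i').\tag{2.1}$$

## 3. Convergence Analysis

### 3.1. Oracle inequality

**Theorem 3.1** (Oracle Inequality). *Let $\mathcal U,\mathcal F\subseteq\mathcal N(L,S,R)$. With probability at least $1-\tau$,*

$$L_\lambda(\widehat u,\widehat f)\le\inf_{\mathcal U\times\mathcal F}L_\lambda+CZ^{14}\sqrt{\frac{\log(2m/\tau)}{m}}.\tag{3.1}$$

### 3.2. Convergence rates

One hidden layer suffices to make the infimum in (3.1) small.

**Lemma 3.1** (Approximation). *Let $k\in\{1,2\}$ and $v\in H^{k+\alpha}(\Omega)$. There are constants $C$ and $C_0\ge d$, depending only on $v,\Omega,\alpha,\mu$, such that for every $\varepsilon\in(0,1)$ some $\psi\in\mathcal N(1,S_0,R_0)$ satisfies $\|v-\psi\|_{H^k}\le C\varepsilon$, where*

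$$S_0=\lceil C_0\,\varepsilon^{-d/\beta}\rceil,\qquad R_0=C_0\,\varepsilon^{-(d+2)/(2\beta)}.$$

Below, $C_0$ is large enough for both $(v,k)=(u^\dagger,2)$ and $(v,k)=(f^\dagger,1)$.

**Theorem 3.2** (Rates for the Population Risk). *Let $(u^\dagger,f^\dagger)\in H^{\alpha+2}(\Omega)\times H^{\alpha+1}(\Omega)$. Suppose that $S\ge S_0$, $R\ge R_0$ and*

$$\mathcal N(1,S_0,R_0)\subseteq\mathcal U,\mathcal F\subseteq\mathcal N(L,S,R),\qquad m\ge\varepsilon^{-4}Z^{60}.\tag{3.2}$$

*Then, with probability at least $1-\tau$,*

$$L_\lambda(\widehat u,\widehat f)\le C\Big(\varepsilon^2+\lambda+\delta^2+\varepsilon^{(d+4\beta)/(2\beta)}\log^{1/2}\frac1\tau\Big).$$

**Corollary 3.1** (Rates for the Reconstructions). *In Theorem 3.2, take $\varepsilon=\delta$ and $\lambda\asymp\delta^2$. Then, with probability at least $1-\tau$,*

$$\begin{aligned}\|\widehat u-u^\dagger\|_{H^1}&\le C\Big(\delta+\delta^{(d+4\beta)/(4\beta)}\log^{1/4}\frac1\tau\Big),\\ \|\widehat f-f^\dagger\|_{L^2}&\le C\Big(\delta^{1/2}+\delta^{(d+4\beta)/(8\beta)}\log^{1/8}\frac1\tau\Big).\end{aligned}$$

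Here $\lambda\asymp\delta^2$ means that $\lambda/\delta^2$ lies between two fixed positive constants, on which $C$ may depend. This is the meaning of $\lambda=\mathcal O(\delta^2)$ in [4], whose stability bound contains a negative power of $\lambda$.

**Remark 3.1** (The Original Statement). The classes in [4, (5.17)] have depth at most $c_1\log(d+2)$, with $c_1$ absolute. They have $C\varepsilon^{-d/\beta}$ nonzero weights, bounded by $C\varepsilon^{-(9d+2k+4\mu)/(2\beta)-2}$, where $k=2$ for $\mathcal U$ and $k=1$ for $\mathcal F$. For a sufficiently large constant $C$ they satisfy the inclusions in (3.2), with $SR=\mathcal O(\varepsilon^{-(11d+4+4\alpha)/(2\beta)})$. The condition on $m$ therefore holds when

$$m\ge C\varepsilon^{-4-c\frac{d+1}{\alpha-\mu}\log(d+2)},\qquad c=30c_1\,\frac{11d+4+4\alpha}{d+1}.$$

This is the sample size rule of [4], so **Theorem 3.2 and Corollary 3.1 imply [4, Theorem 3.2 and Corollary 3.2]**. The constant $c$ is left unspecified in those statements. Its derivation there, by substituting (5.17) into (5.18), gives the same dependence on $\alpha/(d+1)$ with a smaller numerical factor. We have not optimized the exponent $60$.

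**Remark 3.2** (Shallow Networks). For $\mathcal U=\mathcal F=\mathcal N(1,S_0,R_0)$, it suffices that $m\ge C\varepsilon^{-4-90(d+1)/(\alpha-\mu)}$. For these classes $c$ is absolute and the factor $\log(d+2)$ disappears.

**Remark 3.3** (Unbounded Data). Without (1.3), Theorem 3.2 and Corollary 3.1 still hold for each fixed $\tau$, with $C$ depending on $\tau$. This is proved at the end of Section 4.

## 4. Proofs of Lemmas and Theorems

### 4.1. Proof of the stability estimates

*Proof of Theorem 2.1.* Put $w=u-u^\dagger$ and $h=f-f^\dagger$. The triangle inequality and (1.2) give $\|w\|_{H^1}\le CE$. By (1.1), $h=(f+\Delta u-Vu)-\Delta w+Vw$. Multiplying by $h$ and using Green's formula, we get

$$\|h\|_{L^2}^2=(f+\Delta u-Vu,h)+(\nabla w,\nabla h)+(Vw,h)-(\partial_\nu u-g,h)_{L^2(\partial\Omega)}.$$

Each term is at most $CE\|h\|_{H^1}$, the last by the trace theorem. $\square$

### 4.2. Proof of the oracle inequality

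In a network from $\mathcal N(L,S,R)$, at most $S$ neurons of each hidden layer have a nonzero outgoing weight. Delete the others and pad with zeros, so that every hidden layer has width $S$. For each depth, the networks then belong to a single family $\psi(x;\theta)$, where $\theta$ has at most $CS^2$ coordinates. We let all of these range over $[-R,R]$ and make no further use of sparsity.

**Lemma 4.1.** *For $x\in\overline\Omega$ and $\|\theta\|_\infty\le R$, the function $\psi$ and its partial derivatives in $(x,\theta)$ of order at most three are bounded by $CZ^6$.*

*Proof.* Clearly $|\psi|\le(S+1)R\le2Z$. On the strip $|\operatorname{Im}z|<\pi/4$, tanh is holomorphic and $|\tanh|\le1$, so $|\tanh'|=|1-\tanh^2|\le2$. Let $\rho\ge1$ bound the coordinates of points of $\overline\Omega$, and set $K=2(\rho+3)SR$ and $r=K^{-L-1}$.

Perturb every coordinate of $(x,\theta)$ by a complex number of modulus at most $r$. Each affine layer has at most $S$ inputs, whose unperturbed values are real and bounded by $\rho$. If these inputs move by at most $e\in[r,1/K]$, the outputs of the layer move by at most

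$$S\big(Re+r(\rho+e)\big)+r\le Ke/2\le1/2.$$

They stay in the strip, and after activation they move by at most $Ke$. By induction, the inputs of $T_j$ move by at most $K^jr\le1/K$ for every $j\le L$.

Hence $\psi$ is holomorphic on the polydisc of radius $r$ about $(x,\theta)$, and differs there from its central value by at most $1/2$. Cauchy's estimate bounds its derivatives of orders one to three at the centre by $3r^{-3}\le3K^{6L}=CZ^6$. $\square$

*Proof of Theorem 3.1.* For each of the at most $L^2$ choices of the two depths, the pair $(u,f)$ is described by a vector $\theta\in[-R,R]^p$ with $p\le CS^2$. By (1.3), the loss is a quadratic polynomial with bounded coefficients in the two networks and their spatial derivatives of order at most two. Lemma 4.1 therefore gives

$$|\ell_{u,f}|+\max_j|\partial_{\theta_j}\ell_{u,f}|\le M:=CZ^{12}.\tag{4.1}$$

Choose a grid of $\lceil Rp\sqrt m\,\rceil^p$ points in the cube such that every $\theta$ is within $1/(p\sqrt m)$ of a grid point in the maximum norm. Rounding to the grid changes the loss by at most $M/\sqrt m$. The total number $G$ of grid points, over all depths, satisfies

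$$\log G\le CS^2\log(2SRm)\le CZ^3\log(2m).$$

By Hoeffding's inequality and a union bound over these points, with probability at least $1-\tau$,

$$\sup_{\mathcal U\times\mathcal F}|L_\lambda-\widehat L_\lambda|\le\frac{2M}{\sqrt m}+M\sqrt{\frac{2\log(2G/\tau)}m}\le CMZ^2\sqrt{\frac{\log(2m/\tau)}m}.\tag{4.2}$$

By (2.1), $L_\lambda(\widehat u,\widehat f)$ exceeds $\inf_{\mathcal U\times\mathcal F}L_\lambda$ by at most twice this supremum. $\square$

### 4.3. Proof of the convergence rates

*Proof of Lemma 3.1.* Fix an open cube $Q\supset\overline\Omega$ and a cutoff in $C_c^\infty(Q)$ equal to one on $\Omega$. Given $h$ on $\Omega$, extend it, multiply by the cutoff, and expand in a Fourier series on $Q$. Let $P_nh$ be the sum of the terms with frequencies $|w|\le n$, restricted to $\Omega$. For $n\ge1$, the linear operator $P_n$ has rank at most $Cn^d$, and Parseval's identity gives

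$$\|h-P_nh\|_{H^k}\le C_s\,n^{-s}\|h\|_{H^{k+s}}\qquad(s\ge0).\tag{4.3}$$

We use this at the two frequencies $N=\varepsilon^{-1/\alpha}$ and $n=\varepsilon^{-1/\beta}$.

**Step 1.** *Replace $v$ by an average of neurons.* By (4.3), $\|v-P_Nv\|_{H^k}\le C\varepsilon$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$P_Nv=\sum_{|w|\le N}a_w\cos(w\cdot x+\phi_w),\qquad|\phi_w|\le\pi,\qquad\sum|a_w|\le CN^{d/2}.$$

Since $\operatorname{sech}^2=\tanh'$ is even,

$$\int_{\mathbb R}\operatorname{sech}^2(b-t)\cos b\,db=\kappa\cos t,\qquad \kappa=\int_{\mathbb R}\operatorname{sech}^2b\,\cos b\,db=\frac{\pi}{\sinh(\pi/2)}.$$

Choose $B\le CN$ such that $\cos B=0$ and $B\ge N+|w\cdot x+\phi_w|$ for all $x\in\Omega$ and $|w|\le N$. Integration by parts on $[-B,B]$ gives

$$\kappa\cos t=\int_{-B}^B\tanh(b-t)\sin b\,db+\int_{|b|>B}\operatorname{sech}^2(b-t)\cos b\,db.$$

For $|t|\le B-N$, the last integral and its first two derivatives in $t$ are bounded by $Ce^{-2N}$. Hence the function

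$$v_1(x)=\frac1\kappa\sum_{|w|\le N}a_w\int_{-B}^B\tanh(b-w\cdot x-\phi_w)\sin b\,db$$

satisfies $\|P_Nv-v_1\|_{H^k}\le CN^{d/2+2}e^{-2N}\le C\varepsilon$. Put $A=2B\kappa^{-1}\sum|a_w|\le CN^{d/2+1}$. Then $v_1$ is an average, with respect to a probability measure, of elements of

$$\mathcal D=\{x\mapsto a\tanh(w\cdot x+b):\ |a|\le A,\ |w|\le N,\ |b|\le B+\pi\}.$$

**Step 2.** *Reduce the number of neurons.* The set $P_n\mathcal D$ is compact and lies in a space of dimension at most $Cn^d$. Its convex hull is closed, so it contains the average $P_nv_1$. By Carathéodory's theorem, some convex combination $\psi$ of at most $Cn^d$ elements of $\mathcal D$ satisfies

$$P_n\psi=P_nv_1.$$

Each neuron uses $d+2$ weights, bounded by $CN^{d/2+1}$. Thus $\psi\in\mathcal N(1,S_0,R_0)$ when $C_0$ is large enough.

All derivatives of tanh are bounded on $\mathbb R$. For every integer $s\ge0$, the elements of $\mathcal D$ therefore have $H^{k+s}$-norm at most $C_sAN^{k+s}$, and so do their averages $v_1$ and $\psi$. Since $P_n(v_1-\psi)=0$, (4.3) yields

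$$\|v_1-\psi\|_{H^k}\le C_sAN^k(N/n)^s\le C_s\,\varepsilon^{\,s(1/\beta-1/\alpha)-(d/2+3)/\alpha}.$$

Because $\beta<\alpha$, we can fix $s$ so that this exponent is at least one. Adding the three errors gives $\|v-\psi\|_{H^k}\le C\varepsilon$. $\square$

*Proof of Theorem 3.2.* Lemma 3.1 provides $(u,f)\in\mathcal U\times\mathcal F$ with $\|u-u^\dagger\|_{H^2}+\|f-f^\dagger\|_{H^1}\le C\varepsilon$. By (1.1), (1.2) and the trace theorem applied to $\nabla(u-u^\dagger)$,

$$L_\lambda(u,f)\le C(\varepsilon^2+\lambda+\delta^2).$$

Put $m_0=\varepsilon^{-4}Z^{60}$. Since $Z\ge\varepsilon^{-d/\beta}$, we have $\log(2m_0)\le CZ$. For $m\ge m_0$ it follows that $\log(2m)/m\le(\log(2m_0)+1)/m_0\le CZ/m_0$. Moreover, $Z^{14}m_0^{-1/2}=\varepsilon^2Z^{-16}$. Theorem 3.1 now gives, with probability at least $1-\tau$,

$$L_\lambda(\widehat u,\widehat f)\le C\big(\varepsilon^2+\lambda+\delta^2+\varepsilon^2\eta\big),\qquad\eta=Z^{-16}\log^{1/2}(1/\tau).\tag{4.4}$$

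The claim follows because $Z^{-16}\le\varepsilon^{d/(2\beta)}$. $\square$

*Proof of Corollary 3.1.* On the event (4.4), Theorem 2.1 applies to $(\widehat u,\widehat f)$ with $E\le C\delta(1+\eta^{1/2})$. Since $Z^{-1}\le\delta^{d/\beta}$, this proves the bound for $\widehat u$.

If $\eta\le1$, then $\lambda\|\widehat f\|_{H^1}^2\le C\delta^2$. Thus $\|\widehat f\|_{H^1}\le C$, and Theorem 2.1 gives $\|\widehat f-f^\dagger\|_{L^2}^2\le C\delta$.

If $\eta>1$, we use instead the bound $\|\widehat f\|_{H^1}\le CZ^6$ from Lemma 4.1. Theorem 2.1 then gives

$$\|\widehat f-f^\dagger\|_{L^2}^2\le C\delta\,\eta^{1/2}Z^6=C\delta Z^{-2}\log^{1/4}\frac1\tau\le C\delta^{1+d/(4\beta)}\log^{1/4}\frac1\tau.$$

Taking square roots completes the proof. $\square$

*Proof of Remark 3.3.* If $\alpha+1>d/2$, then (1.3) follows from the Sobolev embedding. Otherwise $\beta<d/2$, so $Z\ge\varepsilon^{-2}$. Put

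$$Y=1+|y^\delta(x)|+|z^\delta(x)|+|g(x')|,\qquad\widetilde\ell=\ell_{u,f}-\ell_{0,0}.$$

Then $\mathbb EY^2\le C$, and replacing the loss by $\widetilde\ell$ changes neither minimizers nor differences of risks. Since $\widetilde\ell$ is affine in $(y^\delta,z^\delta,g)$, Lemma 4.1 bounds it and its first derivatives in $\theta$ by $CZ^{12}Y$.

The truncated loss $\widetilde\ell\,\mathbf 1_{\{Y\le m^{1/4}\}}$ thus satisfies (4.1), and hence (4.2), with $M=CZ^{12}m^{1/4}$. We apply this with $\tau/2$ in place of $\tau$. The remainder has modulus at most $CZ^{12}m^{-1/4}Y^2$ for all $\theta$. By Markov's inequality, the sample mean of $Y^2$ is at most $C/\tau$ with probability at least $1-\tau/2$. So the last term in (3.1) can be replaced by

$$C_\tau Z^{14}m^{-1/4}\log^{1/2}(2m)\le C_\tau Z^{14}m_0^{-1/4}Z^{1/2}=C_\tau\,\varepsilon Z^{-1/2}\le C_\tau\,\varepsilon^2.$$

Hence (4.4) holds with $\eta=0$ and a constant depending on $\tau$. Both results follow as before. $\square$

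## 5. Conclusions and Discussions

The convergence theorem of [4] follows from Green's formula, a parameter grid, and Carathéodory's theorem applied to a Fourier partial sum. No local polynomials, partitions of unity, quadrature rules or Rademacher complexities are needed. In particular, the data-dependent inequality [4, Theorem 3.1], an intermediate step of the original proof, is bypassed rather than reproved.

As in [4], the results concern exact minimizers of the empirical risk and do not address the training algorithm. Lemmas 3.1 and 4.1 do not involve the equation, so they can be reused for other inverse problems that admit a stability estimate.
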